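\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\wvol}{\operatorname{vol}_{*}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ac}{\operatorname{ac}}
\newcommand{\res}{\operatorname{res}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The error of the $L^p$-norm approximation]
{$L^p$-norms and Cram\'er transform in optimization: the exact order of the error}
\author{Claude}
\date{Autonomous unpublished manuscript}

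\begin{abstract}
Lasserre and Zeron express the value of a constrained optimization problem as the limit of the minima $g_p$ of barrier functions built from $L^p$-norms. We find necessary and sufficient conditions for their formula and determine its error. For every convex problem and every $p$, the error is $1/p$ times the logarithm of a ratio of primal and dual integrals, up to a remainder of optimal order that depends only on $p$ and the dimensions. For every semialgebraic problem, convex or not, the error is $\nu\ln p/p+O(\ln\ln p/p)$, and this remainder is also optimal. For problems that are both convex and semialgebraic, $\nu$ is rational, a second term exists, and the minimizers converge at a polynomial rate.
\end{abstract}

\keywords{optimization; logarithmic barrier; Cram\'er transform; Santal\'o inequality; semialgebraic sets}
\subjclass{90C25 90C26 52A40 14P10}
\maketitle

\section{Introduction}

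Fix a nonempty measurable set $\X\subseteq\R^n$ contained in the closure of its interior, for instance a solid convex cone, and continuous maps $f:\X\to\R$ and $\omega:\X\to\R^m$. Put $N:=n+m$. Each $y\in\R^m$ defines a problem
\[
\PP:\quad g(y):=\sup\{f(x):x\in\Omega(y)\},\qquad \Omega(y):=\{x\in\X:\omega(x)\le y\}.
\]
With $g^*(\lambda):=\inf_z\{\lambda'z-g(z)\}$, its dual is
\[
\PP^*:\quad \bar g(y):=\inf_\lambda h(\lambda),\qquad h(\lambda):=\lambda'y-g^*(\lambda),
\]
and the dual feasible set is $\D:=\{h<\infty\}\subseteq\R^m_+$. Lasserre and Zeron \cite{LZ} replace $h$ by the barrier function
\begin{equation}\label{phi}
\phi_p(\lambda):=\lambda'y+\ln\big\|\e^{f-\lambda'\omega}\big\|_{L^p(\X)}-\sum_{j=1}^m\frac{\ln(p\lambda_j)}p,
\end{equation}
which for conic programs is the dual logarithmic barrier, up to a constant. We allow any real $p>0$ and set $g_p(y):=\inf_{\lambda>0}\phi_p(\lambda)$.

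Their main theorem \cite[Theorem 4]{LZ} asserts that $g_p(y)\to g(y)$. It assumes that $g$ is concave, upper semicontinuous and bounded above by a linear function, and that for every $\lambda$ in the relative interior $\ri\D\neq\emptyset$ one of the norms in \eqref{phi} is finite. They also identify $pg_p$ as the Cram\'er transform of $y\mapsto\int_{\Omega(y)}\e^{pf}$. They give no error estimate. Recently Lasserre \cite{La} related the same limit, for linear and semidefinite programs, to maximum entropy.

\smallskip
{\bf Contribution.} We determine when $g_p$ converges, and we determine the scaled error
\[
E(p):=p\,\big(\bar g(y)-g_p(y)\big).
\]
We never assume smoothness, uniqueness of solutions or strict complementarity. Two conditions are used:
\begin{itemize}
\item[(H1)] $\D\ne\emptyset$, and $\phi_q(\lambda_0)<\infty$ for one $q>0$ and one $\lambda_0>0$.
\item[(H2)] $y$ lies in the open set $U:=\operatorname{conv}\omega(\X)+(0,\infty)^m$.
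\end{itemize}

$\bullet$ The values $g_p(y)$ have a finite limit if and only if (H1) and (H2) hold, and the limit is then $\bar g(y)$ (Theorem \ref{th-limit}). Concavity of $g$ is not needed. Condition (H2) is missing from the statement in \cite{LZ}; see Remark \ref{rem-LZ}. The remaining results assume (H1) and (H2).

$\bullet$ For every convex problem and every $p>0$, Theorem \ref{th-convex} gives
\begin{equation}\label{intro}
\left|E(p)-\ln\frac{p^m\int_\D\e^{-p(h(\lambda)-g(y))}d\lambda}{\int_{\Omega(y)}\e^{-p(g(y)-f(x))}dx}\right|\le m\ln\frac{CN}m
\end{equation}
with an absolute constant $C$. The bound does not depend on the data, grows only logarithmically with the number of variables, and is optimal on both sides up to the value of $C$. It yields a description, up to $O(1)$, of all functions $E$ that arise from convex problems (Corollary \ref{cor-all}).

The closest earlier estimates we know are worst-case bounds. Bobkov and Madiman \cite{BM} compare the $L^p$ and $L^\infty$ norms of a log-concave function, and Mastrantonis \cite{Ma} compares an $L^p$-Legendre transform with the classical one, both with an error of order $n\ln p/p$. Gaps of order $n/p$ are known for Gibbs means and for the entropic barrier \cite{KV,BE,Ch}. The consequence $E(p)\le N\ln p+O(1)$ of \eqref{intro} is of this kind, whereas \eqref{intro} itself determines the error of each instance. Related ideas appear in Freund \cite{Fr}, who compares the sizes of primal and dual level sets, and in Klartag \cite{Kl}, who expresses Mahler volumes through Laplace transforms of dual cones.

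$\bullet$ For convex semialgebraic problems, $E(p)=\nu\ln p-\gamma+O(p^{-\kappa})$ with $\kappa>0$ and $\nu$ rational, and the minimizer of $\phi_p$ converges at a polynomial rate (Theorem \ref{th-expansion}). Convergence of central paths is known for the log-determinant barrier \cite{HKR,GP}. Those proofs use that the path is semialgebraic or o-minimal, while $\phi_p$ is a transcendental integral.

$\bullet$ For all semialgebraic problems, $E(p)=\nu\ln p+O(\ln\ln p)$ (Theorem \ref{th-nonconvex}). The classical expansion of a Laplace integral with a fixed analytic phase \cite{AGV} does not give this, because our phase moves with $p$. Indeed, the classical exponents are rational, and $\nu$ can be irrational (Example \ref{ex-nonconvex}).

\section{Main results}
We begin with the tools. Lemmas \ref{lem-weak} and \ref{lem-log} are used only for Theorem \ref{th-nonconvex}. The Euclidean unit ball is $\BB$, and $a\asymp b$ means that $a/b$ stays between two positive constants.

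\subsection{Some preliminary results}
Let $u:\R^k\to(-\infty,\infty]$ be convex with $0<\int\e^{-u}<\infty$. Then $u(w)\ge b|w|-a$ for some $a,b>0$ \cite[Lemma 2.2.1]{BGVV}. With $\mathcal Lu(z):=\sup_w\{z'w-u(w)\}$, one also has
\begin{equation}\label{santalo}
c_0^k\le\int\e^{-u}\cdot\inf_{\eta\in\R^k}\int\e^{-\mathcal Lu(z)+\eta'z}dz\le(2\pi)^k,
\end{equation}
where $c_0>0$ is an absolute constant. The factor $\e^{\eta'z}$ corresponds to translating $u$. The upper bound is the functional Santal\'o inequality of Artstein-Avidan, Klartag and Milman \cite{AKM}. The lower bound is due to Klartag and Milman \cite{KM} for even $u$, and to Fradelizi and Meyer \cite{FM} in general.

We use John's theorem: a convex body in $\R^k$ has a unique inscribed ellipsoid of largest volume, and lies in the concentric ellipsoid $k$ times as large. We also use two facts of real algebraic geometry \cite{BCR}. Anything defined from semialgebraic data by a first-order formula is semialgebraic. A semialgebraic function of a large real variable $p$ either vanishes or equals $cp^r(1+O(p^{-\kappa}))$, with $c\ne0$, $r$ rational and $\kappa>0$.

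The first lemma is standard.

\begin{lemma}\label{lem-dilate}
Let $u:\R^k\to[0,\infty]$ be convex with $\inf u=0$, and let $0<s<1$. Then
\begin{gather}
\int\e^{-u}\le\int\e^{-su}\le s^{-k}\int\e^{-u},\label{dilate}\\
\e^{-1}\vol\{u\le1\}\le\int\e^{-u}\le(1+k!)\vol\{u\le1\}.\label{level}
\end{gather}
\end{lemma}

\begin{proof}
The left inequalities are clear. For \eqref{dilate}, exponentiate $-u((1-s)a+sw)\ge-(1-s)u(a)-su(w)$, integrate in $w$, and let $u(a)\to0$. If $t\ge1$, $s<1/t$ and $u(a)$ is small, then $(1-s)a+s\{u\le t\}\subseteq\{u\le1\}$. Hence $\vol\{u\le t\}\le(1+t^k)\vol\{u\le1\}$ for all $t>0$. Integrating against $\e^{-t}dt$ gives \eqref{level}.
\end{proof}

\begin{lemma}\label{lem-weak}
One can assign to each semialgebraic $A\subseteq\R^N$ a number $\wvol A\in[0,\vol A]$ that is monotone in $A$, depends semialgebraically on the parameters in any semialgebraic family, and satisfies
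\[
\vol A\le C_N\big((\ln R)^N\wvol A+1/R\big)\quad\text{if }A\subseteq[-R,R]^N,\ R\ge2.
\]
\end{lemma}

\begin{proof}
Let $F_N$ be the indicator function of $A$. Define
\[
F_{k-1}(w_1,\dots,w_{k-1}):=\sup_{s>0}\,s\cdot\operatorname{length}\{w_k:F_k(w_1,\dots,w_k)\ge s\},
\]
and put $\wvol A:=F_0$. This is monotone in $A$, and at most $\vol A$ by Markov's inequality. The sets in a semialgebraic family of subsets of $\R$ consist of boundedly many intervals, so their length is a semialgebraic function with values in $[0,\infty]$. Hence so is each $F_k$.

If $A\subseteq[-R,R]^N$, then $F_k\le(2R)^N$ and $F_k$ vanishes outside $[-R,R]^k$. Split the layer-cake integral at $\epsilon:=(2R)^{-N-2}$ to get
\[
\int F_k\,dw_k\le2R\epsilon+F_{k-1}\ln\big((2R)^N/\epsilon\big).
\]
Applying this $N$ times gives $\vol A\le C_N(\ln R)^N(F_0+R^{-2})$.
\end{proof}

The next lemma gives a rate for a logarithmic limit. The use of valued fields for such limits goes back to work such as \cite{Al}, and \cite{AGS} applies Pas's theorem to them. We choose the valuation so that errors of the allowed size become zero.

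Pas's theorem \cite[Theorem 4.1]{Pas} concerns henselian valued fields of residue characteristic $0$, with valuation $v$ and an angular component $\ac$. The latter is a multiplicative map to the residue field that agrees with the residue map $\res$ on units, with $\ac0=0$. The theorem eliminates field quantifiers uniformly in all such fields. Thus every formula in field variables $x$, residue variables $b$ and value group variables $c$ is equivalent to a finite disjunction of formulas
\begin{equation}\label{pas}
\psi\big(b,\ac Q(x)\big)\wedge\theta\big(c,v(Q(x))\big).
\end{equation}
Here $Q$ is a tuple of integer polynomials, $\psi$ is a formula of the residue field, and $\theta$ is a formula of the ordered value group.

\begin{lemma}\label{lem-log}
Let $K$ be a positive integer and $(\Lambda_P)_{P\ge2}$ a semialgebraic family of nonempty subsets of $\R^m$. Let $A(P,\lambda,s)$ be semialgebraic with $P^{-3K}\le A\le P^{3K}$. Then there is $\Psi_\infty\in\R$ such that, as $P\to\infty$,
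\[
\Psi(P):=\inf_{\lambda\in\Lambda_P}\sup_{|s|\le K}\Big\{s+\frac{\ln A(P,\lambda,s)}{\ln P}\Big\}=\Psi_\infty+O\Big(\frac{\ln\ln P}{\ln P}\Big).
\]
\end{lemma}

\begin{proof}
Let ${}^*\R$ be a nonprincipal ultrapower of $\R$ over $\mathbb N$. Let $P\in{}^*\R$ be positive and infinite, and put $L:=\ln P$,
\[
\mathcal O:=\bigcup_{k\in\mathbb N}[-L^k,L^k],\qquad H:=\bigcup_{k\in\mathbb N}\Big[-\frac{k\ln L}L,\frac{k\ln L}L\Big].
\]
It suffices to find a real $\Psi_\infty$, independent of $P$, with $\Psi(P)-\Psi_\infty\in H$. Indeed, a sequence violating the conclusion would define a $P$ for which this fails.

{\it The valued field.} The ring $\mathcal O$ is a convex valuation ring of a real closed field, so it is henselian. A maximal subfield $\kk\subset\mathcal O$ containing $\R(L)$ is real closed and maps isomorphically onto the residue field, with which we identify it. Choose a $\mathbb Q$-linear complement $\Gamma\supset\R$ of $H$ in ${}^*\R$. The projection $\pi:{}^*\R\to\Gamma$ along $H$ is nondecreasing, because $H$ is convex. The valuation is $v(x)=-\pi(\ln|x|/L)$, and $\ac x:=\res(xP^{v(x)})$ is an angular component. The order is definable by squares, and $\res$ is definable from $v$ and $\ac$. The maximal ideal of $\mathcal O$ lies in $H$, so
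\[
\pi(s+\ln A/L)=\pi\big(\res s-v(A)\big)\qquad(|s|\le K).
\]

{\it The supremum.} For $\lambda\in\Lambda_P$, the set $\{(\res s,v(A(P,\lambda,s))):|s|\le K\}$ is bounded. By \eqref{pas} it is a union of products $B_i\times C_i$, $1\le i\le r$, with $B_i$ definable in $\kk$ and $C_i$ definable in $\Gamma$. The formulas involved do not depend on $P$ or $\lambda$. Since $\kk$ is real closed and $\Gamma$ is divisible, each factor is a finite union of points and intervals. Put $(b_i,c_i):=(\sup B_i,\inf C_i)$, or $(-K,3K)$ if the product is empty. The supremum over $s$ and the suprema $b_i$ are attained to within $1/L\in H$. Therefore
\begin{equation}\label{finite}
\pi\Big(\sup_{|s|\le K}\{s+\ln A/L\}\Big)=\pi\Big(\max_i(b_i-c_i)\Big).
\end{equation}

{\it The infimum.} As $\lambda$ runs over $\Lambda_P$, the pair $(b,c)$ runs over a subset of $\kk^r\times\Gamma^r$ that is definable from $P$ and finitely many reals. For a nonzero real polynomial $Q$, $\ac Q(P)$ is the leading coefficient and $v(Q(P))=-\deg Q$. So by \eqref{pas} and quantifier elimination in $\kk$ and $\Gamma$, this subset is a finite union of nonempty products $\mathcal B_j(\kk)\times\mathcal C_j(\Gamma)$. Here $\mathcal B_j$ is a real semialgebraic set, and $\mathcal C_j$ is given by affine equations and strict affine inequalities with rational coefficients. These sets are bounded and do not depend on $P$. Let $\Psi_\infty$ be the infimum of $\max_i(b_i-c_i)$ over the real points of $\bigcup_j\mathcal B_j\times\mathcal C_j$.

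By transfer, $\max_i(b_i-c_i)\ge\Psi_\infty$ at all ${}^*\R$-points of this union. The infimum over $\lambda$ is attained to within $1/L$, so \eqref{finite} gives $\pi\Psi(P)\ge\Psi_\infty$.

Conversely, since $\kk$ is real closed, there are $j$ and $(b,c)\in\mathcal B_j(\kk)\times\mathcal C_j(\kk)$ with $\max_i(b_i-c_i)\le\Psi_\infty+1/L$. The point $\pi(c)$ satisfies the equations of $\mathcal C_j$ and the weak form of its inequalities. It therefore lies in the closure of $\mathcal C_j(\Gamma)$. Now \eqref{finite} gives $\pi\Psi(P)\le\Psi_\infty+\epsilon$ for every positive $\epsilon\in\Gamma$. Hence $\pi\Psi(P)=\Psi_\infty$.
\end{proof}

\subsection{$L^p$-norm approximations for general problems}
Write $w=(x,z)\in\R^N$ and
\[
W:=\{(x,z):x\in\X,\ \omega(x)\le z\},\qquad\ell(w,\lambda):=f(x)+\lambda'(y-z).
\]
The interior of $W$ is dense in $W$, and
\begin{equation}\label{lift}
h(\lambda)=\sup_{w\in W}\ell(w,\lambda),\qquad\e^{p\phi_p(\lambda)}=\int_W\e^{p\ell(w,\lambda)}dw.
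\end{equation}
The integral is infinite unless $\lambda>0$. Thus \eqref{lift} extends $\phi_p$ to a convex lower semicontinuous function on $\R^m$ with infimum $g_p(y)$. Since $\ell$ is affine in $\lambda$, for $s,p>0$ we have
\begin{equation}\label{mix}
(s+p)\,\phi_{s+p}\Big(\frac{s\lambda+p\eta}{s+p}\Big)=\ln\int_W\e^{s\ell(w,\lambda)+p\ell(w,\eta)}dw\le sh(\lambda)+p\phi_p(\eta).
\end{equation}

\begin{theorem}\label{th-limit}
The values $g_p(y)$ have a finite limit as $p\to\infty$ if and only if {\rm(H1)} and {\rm(H2)} hold. In that case the limit is $\bar g(y)$, the dual optimum is attained, and $E$ is finite and nondecreasing on $[q,\infty)$. Moreover, for $p\ge q$ the function $\phi_p$ has a unique minimizer $\lambda_p$. These minimizers are bounded, and their limit points as $p\to\infty$ solve $\PP^*$.
\end{theorem}

\begin{proof}
If $y\notin U$, separation gives a nonzero $\xi\ge0$ with $\xi'y\le\xi'\omega(x)$ on $\X$. Then for $\lambda>0$ and $t>0$,
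\[
\phi_p(\lambda+t\xi)\le\phi_p(\lambda)-\frac1p\sum_j\ln(1+t\xi_j/\lambda_j).
\]
So $g_p(y)=\pm\infty$ for every $p$.

Let $y\in U$. Define $\hat g(y)$ as the supremum of $\sum\theta_if(x_i)$ over finite convex combinations of points $(x_i,z_i)\in\inte W$ with $\sum\theta_iz_i<y$. On $U$ the function $\hat g$ is concave and nondecreasing, and $-\infty<\hat g\le\bar g$. If $\hat g(y)<\infty$, then $\hat g$ has a supergradient $\lambda^*\ge0$ at $y$. For $(x,z)\in\inte W$ we get $f(x)\le\hat g(z)\le\hat g(y)+(z-y)'\lambda^*$, so $h(\lambda^*)\le\hat g(y)$. Hence $\hat g(y)=\bar g(y)$ in all cases, and $\lambda^*$ solves $\PP^*$ when this value is finite.

For a cube $Q\subset W$ with side $r$ and center $(x,z)$, Jensen's inequality gives
\begin{equation}\label{cube}
\phi_p(\lambda)\ge\inf_Qf+\lambda'(y-z)+\frac Np\ln r.
\end{equation}
Let $c<\bar g(y)$. Choose a convex combination as above with $\sum\theta_if(x_i)>c$, and average \eqref{cube} over small cubes centered at its points. We obtain $\delta,r>0$ such that for all $\lambda$ and $p$,
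\begin{equation}\label{coercive}
\phi_p(\lambda)\ge c+\delta|\lambda|+\frac Np\ln r,\qquad h(\lambda)\ge c+\delta|\lambda|.
\end{equation}
Therefore $\liminf g_p(y)\ge\bar g(y)$. In particular a finite limit forces $\D\ne\emptyset$, and it clearly forces the rest of (H1).

Now assume (H1) and (H2). In \eqref{mix}, take $\lambda=\lambda^*$ and minimize over $\eta$. This gives $E(s+p)\ge E(p)$. Hence $g_p(y)\le\bar g(y)-E(q)/p$ for $p\ge q$, and $g_p(y)\to\bar g(y)$. By \eqref{coercive} minimizers exist and are bounded. They are unique because $-\sum\ln\lambda_j$ is strictly convex. Finally let $\lambda_p\to\lambda_\infty$ along a sequence. Passing to the limit in \eqref{cube} and then shrinking $Q$ gives $\ell(w,\lambda_\infty)\le\bar g(y)$ on $\inte W$. So $h(\lambda_\infty)\le\bar g(y)$.
\end{proof}

\begin{rem}\label{rem-LZ}
When $g(y)$ is finite, $g_p(y)\to g(y)$ therefore holds exactly when (H1) and (H2) hold and there is no duality gap. The data $\X=\R_+$, $f=0$, $\omega(x)=x$ satisfy all hypotheses of \cite[Theorem 4]{LZ}. Yet at $y=0$ one has $g(0)=0$ and $\phi_p(\lambda)=-2\ln(p\lambda)/p$, so $g_p(0)=-\infty$. Thus (H2) must be added there.

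In \cite{LZ} the infimum is restricted to $\ri\D$, and $\lambda_0\in\ri\D$. The restriction does not change the limit, since our upper bound only needs points of the segment $(\lambda^*,\lambda_0]\subset\ri\D$. For convex or semialgebraic problems we shall see that $\lambda_p\in\D$. Then $(\lambda_p,\lambda_0]\subset\ri\D$, and by convexity the two infima are equal for $p\ge q$.
\end{rem}

From now on (H1) and (H2) are assumed.

\subsection{$L^p$-norm approximations for convex problems}
Call $\PP$ {\it convex} if $\X$, $-f$ and all $\omega_j$ are convex. Then (H2) is Slater's condition, and $\hat g\le g\le\bar g$ shows that $g(y)=\bar g(y)$. If $\phi_p(\lambda)<\infty$, there are $a,b>0$ with
\begin{equation}\label{decay}
\ell(w,\lambda)\le a-b|w|\qquad(w\in W),
\end{equation}
so $\lambda\in\inte\D$. By \eqref{decay} at $\lambda_0$, \eqref{coercive} and Slater's condition, the integrals
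\[
I_p:=\int_{\Omega(y)}\e^{-p(g(y)-f(x))}dx,\qquad J_p:=\int_\D\e^{-p(h(\lambda)-g(y))}d\lambda
\]
are positive and finite. We also use the sets of $\epsilon$-optimal solutions
\[
\mathcal P_\epsilon:=\{x\in\Omega(y):f(x)\ge g(y)-\epsilon\},\qquad\D_\epsilon:=\{\lambda:h(\lambda)\le g(y)+\epsilon\}.
\]

\begin{theorem}\label{th-convex}
Let $\PP$ be convex and put $B:=N^N/(n^nm^m)\le(\e N/m)^m$. Then for every $p>0$,
\begin{equation}\label{main}
\frac{c_0^m}B\ \le\ \e^{-E(p)}\,\frac{p^mJ_p}{I_p}\ \le\ (2\pi)^mB.
\end{equation}
Consequently, with an implied constant that depends only on $n$ and $m$,
\begin{equation}\label{volumes}
g_p(y)=g(y)-\frac1p\ln\frac{p^m\vol\D_{1/p}}{\vol\mathcal P_{1/p}}+O\Big(\frac1p\Big).
\end{equation}
\end{theorem}

\begin{proof}
Replace $(f,\omega,y)$ by $(p(f-g(y)),\omega-y,0)$. The quantities $E(1)$, $I_1$, $J_1$ of the new problem are $E(p)$, $I_p$, $p^mJ_p$ of the old one. So we may assume $p=1$, $y=0$ and $g(0)=0$.

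Let $G(x,z)$ equal $f(x)$ on $W$ and $-\infty$ elsewhere. Then $G$ is concave and $g(z)=\sup_xG(x,z)$. For $s>0$ put $A_s(z):=\int\e^{sG(x,z)}dx$. This function is finite by \eqref{decay}, positive near $0$, and log-concave by Pr\'ekopa's theorem. We have
\[
A_1(0)=I_1,\qquad\e^{-E(1)}=\inf_{\lambda\in\R^m}\int A_1(z)\,\e^{-\lambda'z}dz.
\]
Fix $0<t<1$. By \eqref{dilate},
\begin{equation}\label{fiber}
I_1\le A_{1-t}(0)\le(1-t)^{-n}I_1,\qquad J_1\le J_t\le t^{-m}J_1.
\end{equation}
We compare both $\e^{-E(1)}$ and $J_1$ with
\[
M:=\inf_{\eta\in\R^m}\int\e^{tg(z)-\eta'z}dz.
\]

First apply \eqref{santalo} to $u(\lambda):=t\,h(\lambda/t)$. Here $\int\e^{-u}=t^mJ_t$, and $\mathcal Lu(-z)=-tg(z)$ outside the boundary of the domain of $g$. Thus $c_0^m\le t^mJ_tM\le(2\pi)^m$, and \eqref{fiber} gives
\begin{equation}\label{MJ}
c_0^m\le J_1M\le(2\pi)^mt^{-m}.
\end{equation}

Next let $\xi$ be a supergradient of $\ln A_{1-t}$ at $0$. Since $G(x,z)\le g(z)$,
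\[
A_1(z)\le\e^{tg(z)}A_{1-t}(z)\le(1-t)^{-n}I_1\,\e^{tg(z)+\xi'z}.
\]
The infimum over $\lambda$ absorbs $\xi$, so
\begin{equation}\label{up}
\e^{-E(1)}\le(1-t)^{-n}I_1M.
\end{equation}

For the other direction we adapt the section and projection argument of Rogers and Shephard \cite{RS}. By concavity,
\[
G\big((1-t)x+t\bar x,\,tz\big)\ge(1-t)G(x,0)+tG(\bar x,z).
\]
Exponentiate, integrate in $x$, and take the supremum over $\bar x$. With \eqref{fiber} this gives $A_1(tz)\ge(1-t)^nI_1\e^{tg(z)}$. The substitution $z\mapsto tz$ then yields
\begin{equation}\label{down}
\e^{-E(1)}\ge t^m(1-t)^nI_1M.
\end{equation}
For $t=m/N$ we have $t^m(1-t)^n=1/B$, and \eqref{MJ}--\eqref{down} prove \eqref{main}. Applying \eqref{level} to $I_p$ and $J_p$ gives \eqref{volumes}.
\end{proof}

\begin{ex}[Optimality of \eqref{main}]
Neither bound can be improved by more than a factor $C^m$, with $C$ absolute. If $n<m$ this is clear, since $B\le4^m$. Let $n\ge m$, write $x=(u,v)\in\R^{n-m}\times\R^m$, and take $\omega(x)=v$, $y=0$, $p=1$. Let $V_k$ be the volume of the unit ball of $\R^k$, let $\mathbf 1=(1,\dots,1)$, and let $\tau\to\infty$. In both problems below $g(0)=0$.

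For $\X=\R^n$ and $f=\tau\mathbf 1'v-\max(|u|,|v|)$, the function $h$ vanishes on $\D=\tau\mathbf 1+\BB$. So $J_1=V_m$. By symmetry $\e^{-E(1)}\ge n!\,V_{n-m}V_m(\tau+1)^{-m}$, while $I_1\le(n-m)!\,V_{n-m}\tau^{-m}$. The middle term of \eqref{main} is thus at least $(1-o(1))\binom nm\,m!\,V_m^2$.

For $\X=\{|u|+|v|\le1\}$ and $f=\tau\mathbf 1'v$, we have $h(\lambda)=|\lambda-\tau\mathbf 1|$ on $\R^m_+$. So $J_1\le m!\,V_m$. The choice $\lambda=\tau\mathbf 1$ gives $\e^{-E(1)}\le\tau^{-m}V_{n-m}V_m/\binom nm$, while $\tau^mI_1\to V_{n-m}$. The middle term is thus at most $(1+o(1))\,m!\,V_m^2/\binom nm$.

Finally $m!\,V_m^2=\e^{O(m)}$ by Stirling's formula, and $\binom nm\ge(n/m)^m\ge B/(2\e)^m$.
\end{ex}

Theorem \ref{th-convex} also tells us exactly which rates occur.

\begin{cor}\label{cor-all}
For every convex problem, $E=\psi+O(1)$ for some $\psi:[1,\infty)\to\R$ with
\begin{equation}\label{slopes}
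0\le\psi(p_2)-\psi(p_1)\le N\ln(p_2/p_1)\qquad(p_1\le p_2).
\end{equation}
Conversely, for all $n,m\ge1$ and every $\psi$ satisfying \eqref{slopes}, some convex problem on $\X=\R^n_+$ with $m$ linear constraints has $E=\psi+O(1)$.
\end{cor}

\begin{proof}
Take $\psi(p):=\ln(p^mJ_p/I_p)$. By \eqref{dilate}, $I_p$ and $J_p$ are nonincreasing, while $p^nI_p$ and $p^mJ_p$ are nondecreasing. This gives \eqref{slopes}.

Conversely, put $\rho_0(s):=\e^{-\psi(1/s)/N}$ for $0<s\le1$, and $\rho_0(s):=s\rho_0(1)$ for $s\ge1$. Both $\rho_0(s)$ and $s/\rho_0(s)$ are nondecreasing, and the latter is bounded. Hence
\[
k(t):=\sup_{s>0}\,s\big(t/\rho_0(s)-1\big)
\]
is convex, Lipschitz and nonnegative on $\R_+$, with $k(0)=0$ and linear growth. Moreover $\{k\le\epsilon\}=[0,\rho(\epsilon)]$, where
\[
\rho(\epsilon)=\inf_{s>0}\rho_0(s)(1+\epsilon/s)\in[\rho_0(\epsilon),2\rho_0(\epsilon)].
\]
Take $f(x)=-k(\sum x_i)$, $\omega_j(x)=-\sum x_i$ for all $j$, and $y=0$. Then (H1) and (H2) hold, $g(0)=0$, and $\vol\mathcal P_\epsilon=\rho^n/n!$ with $\rho=\rho(\epsilon)$.

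For $\lambda\ge0$ we have $h(\lambda)=\sup_{t\ge0}\{t\sum\lambda_j-k(t)\}$. Taking $t=\rho$ shows that $h(\lambda)\le\epsilon$ implies $\sum\lambda_j\le2\epsilon/\rho$. Since $k(t)\ge\epsilon t/\rho$ for $t\ge\rho$, the inequality $\sum\lambda_j\le\epsilon/\rho$ implies $h(\lambda)\le\epsilon$. So $\vol\D_\epsilon\asymp(\epsilon/\rho)^m$, and \eqref{volumes} gives $E(p)=-N\ln\rho(1/p)+O(1)=\psi(p)+O(1)$.
\end{proof}

\subsection{An expansion for convex semialgebraic problems}
Call $\PP$ {\it semialgebraic} if $\X$, $f$ and $\omega$ are semialgebraic. If $\PP$ is also convex, the volumes of $\mathcal P_\epsilon$ and $\D_\epsilon$ are comparable to those of their John ellipsoids, which are semialgebraic in $\epsilon$. So there are rationals $\alpha,\beta$ with
\[
\vol\mathcal P_\epsilon\asymp\epsilon^\alpha,\qquad\vol\D_\epsilon\asymp\epsilon^\beta\qquad(\epsilon\to0).
\]

\begin{theorem}\label{th-expansion}
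Let $\PP$ be convex and semialgebraic, and put $\nu:=m+\alpha-\beta$. There are $\gamma\in\R$, $\kappa>0$ and a solution $\lambda_\infty$ of $\PP^*$ such that
\[
g_p(y)=g(y)-\nu\,\frac{\ln p}p+\frac\gamma p+O(p^{-1-\kappa}),\qquad\lambda_p=\lambda_\infty+O(p^{-\kappa}).
\]
The possible values of $\nu$ are exactly the rationals in $[0,N]$.
\end{theorem}

\begin{proof}
Assume $y=0$ and $g(0)=0$, and let $p\ge1$. We rescale the variables so that the integrals \eqref{lift} converge to those of a limit problem. The exponent $\kappa>0$ may decrease from line to line.

{\it Rescaling.} Let $S\subset\R^{N+1}$ be the closure of $\{(x,z,s):(x,z)\in W,\ s\ge-f(x)\}$. Then
\[
\e^{p\phi_p(\lambda)}=p\int_S\e^{-p(s+\lambda'z)},\qquad\inf_S(s+\lambda'z)=-h(\lambda).
\]
Let $\hat\lambda_p+M_p\BB$ be the John ellipsoid of $\D_{1/p}$, with $M_p$ symmetric positive definite. Consider the linear maps $a:=p(s+\hat\lambda_p'z)$ and $\zeta:=pM_pz$. They satisfy
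\[
\inf_S(a+v'\zeta)=-h_p(v),\qquad h_p(v):=p\,h(\hat\lambda_p+M_pv).
\]
Since $h_p\le1$ on $\BB$, we have $|\zeta|\le a+1$ on $S$. So on the cap $K_p:=S\cap\{a\le1\}$ we have $|a|\le1$ and $|\zeta|\le2$. Together with \eqref{decay}, this shows that $K_p$ is bounded. A nearly optimal point of $\PP$ gives $\sigma_0\in S$ with $\zeta(\sigma_0)=0$ and $0\le a(\sigma_0)\le1/2$. In particular $K_p$ is a convex body.

We claim that
\begin{equation}\label{interior}
\min_{K_p}v'\zeta\le-1/2\quad\text{whenever }|v|=4m.
\end{equation}
By John's theorem $h_p>1$ outside $m\BB$, and $h_p$ vanishes at some $v^*\in m\BB$. The midpoint of $v$ and $v^*$ lies outside $m\BB$, so $h_p(v)>2$. Choose $\sigma\in S$ with $a(\sigma)+v'\zeta(\sigma)<-2$, and put $\theta:=1/(2a(\sigma)+4)\in(0,1/2]$. At $(1-\theta)\sigma_0+\theta\sigma$ we have $a\le1$ and $v'\zeta<-1/2$. This proves \eqref{interior}.

Let $T_p$ be the affine map with symmetric positive definite linear part that sends $\BB\subset\R^{N+1}$ onto the John ellipsoid of $K_p$. Put $S_p:=T_p^{-1}S$, $a_p:=a\circ T_p$ and $\zeta_p:=\zeta\circ T_p$. Then
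\begin{gather}
\BB\subseteq S_p\cap\{a_p\le1\}\subseteq(N+1)\BB,\label{john}\\
\e^{p\phi_p(\hat\lambda_p+M_pv)}=p\det(T_p)\,Z_p(v),\qquad Z_p(v):=\int_{S_p}\e^{-a_p-v'\zeta_p}.\label{rescaled}
\end{gather}

{\it The limit problem.} The entries of $\hat\lambda_p$ and $M_p$ and the coefficients of $a_p$ and $\zeta_p$ are bounded semialgebraic functions of $p$. So they converge with error $O(p^{-\kappa})$. Write $a_\infty$ and $\zeta_\infty$ for the last two limits.

The gauge $j_p$ of $S_p$ is $1$-Lipschitz by \eqref{john}, and it is jointly semialgebraic in $p$ and its argument. It therefore converges pointwise, and hence uniformly on the unit sphere, to the gauge $j_\infty$ of a closed convex set $S_\infty\supseteq\BB$. The uniform error is semialgebraic in $p$, so it is $O(p^{-\kappa})$. Limits of points of $S_p$ lie in $S_\infty$, and each interior point of $S_\infty$ lies in $S_p$ for large $p$.

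Define $Z_\infty$ by the formula in \eqref{rescaled}. Let $l_{p,v}$ be the linear part of $a_p+v'\zeta_p$, and consider the open set
\[
\mathcal V:=\{v:\ l_{\infty,v}(\xi)>0\text{ whenever }|\xi|=1\text{ and }j_\infty(\xi)=0\}.
\]
If $v\notin\mathcal V$, integrating over a cylinder $\BB+\R_+\xi\subseteq S_\infty$ shows that $Z_\infty(v)=\infty$. In polar coordinates,
\[
Z_p(v)=\e^{-a_p(0)-v'\zeta_p(0)}\int_{|\xi|=1}\chi\big(j_p(\xi),l_{p,v}(\xi)\big)\,d\xi,\quad\chi(j,l):=\int_0^{1/j}\e^{-rl}r^Ndr.
\]
The function $\chi$ is locally Lipschitz on $\{j\ge0,\ \max(j,l)>0\}$. Hence $Z_\infty$ is finite on $\mathcal V$, and
\begin{equation}\label{uniform}
Z_p=Z_\infty+O(p^{-\kappa})\quad\text{uniformly on compact subsets of }\mathcal V.
\end{equation}

{\it The minimizers.} A limit point of $T_p^{-1}\sigma_0$ lies in $S_\infty\cap\{a_\infty\le1/2\}$. So $\inte S_\infty\cap\{a_\infty<1\}$ is nonempty, and it is bounded by \eqref{john}. This forces $0\in\mathcal V$.

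By \eqref{interior} and \eqref{john}, for each $v\ne0$ the function $v'\zeta_\infty$ is negative at some point of $S_\infty$, and hence on a subset of positive measure. So $Z_\infty$ tends to infinity along every ray from $0$, and its Hessian is positive definite on $\mathcal V$. Being convex and lower semicontinuous, $Z_\infty$ has a minimizer $v_\infty\in\mathcal V$, near which it grows quadratically. By \eqref{uniform} and the convexity of $Z_p$, the minimizer $v_p$ of $Z_p$ satisfies
\[
v_p=v_\infty+O(p^{-\kappa/2}),\qquad Z_p(v_p)=Z_\infty(v_\infty)+O(p^{-\kappa}).
\]

Finally $p\det T_p=cp^r(1+O(p^{-\kappa}))$ with $c>0$, and $\lambda_p=\hat\lambda_p+M_pv_p$. Both expansions now follow from \eqref{rescaled}, with $\gamma=\ln(cZ_\infty(v_\infty))$. Formula \eqref{volumes} shows that $r=-\nu$, and $\lambda_\infty$ is optimal by Theorem \ref{th-limit}. Corollary \ref{cor-all} gives $0\le\nu\le N$, and its construction is semialgebraic when $\psi=\nu\ln p$ with $\nu$ rational.
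\end{proof}

\subsection{An expansion without convexity}

\begin{theorem}\label{th-nonconvex}
Let $\PP$ be semialgebraic. There is a real $\nu\ge0$ such that
\[
g_p(y)=\bar g(y)-\nu\,\frac{\ln p}p+O\Big(\frac{\ln\ln p}p\Big).
\]
\end{theorem}

\begin{proof}
Subtract a constant from $f$ so that $\bar g(y)=\min h=0$. Below, $C$, $k$ and $\kappa$ are positive constants that may change, and $p$ is large.

{\it Step 1: a nearly optimal multiplier.} Suppose $h(\lambda)=\infty$. Then each set $\{w\in W:\ell(w,\lambda)>t\}$ contains a cube, and by semialgebraicity it contains one of side $t^{-k}$ for large $t$. Thus $\phi_s(\lambda)=\infty$ for every $s>0$. Consequently $\lambda_0,\lambda_p\in\D$. By \eqref{mix} with $\lambda\in\ri\D$, we may increase $q$ and assume that $\lambda_0\in\ri\D$.

Put $\tilde\lambda_p:=(1-1/p)\lambda_p+\lambda_0/p$. By \eqref{mix}, $\phi_p(\lambda_0)\le C$. So convexity gives
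\begin{equation}\label{near}
p\phi_p(\tilde\lambda_p)\le(p-1)g_p(y)+\phi_p(\lambda_0)\le-E(p)+C.
\end{equation}
Let $R_0$ bound $|\lambda_p|$. Then $\tilde\lambda_p$ lies in the compact set
\[
Y_p:=(1-1/p)\big(\overline\D\cap R_0\BB\big)+\lambda_0/p\ \subset\ \ri\D,
\]
on which $h$ is continuous. By compactness there is $r>0$ such that, for every $\lambda\in Y_p$, the set $\{w\in W:\ell(w,\lambda)>h(\lambda)-1/p\}$ contains a closed cube of side $r$. This condition on $(p,r)$ is semialgebraic, so we may take $r=p^{-k}$. Hence $p\phi_p(\tilde\lambda_p)\ge p\,h(\tilde\lambda_p)-C\ln p$. Since $h\ge0$ and $E(p)\ge E(q)$, \eqref{near} yields
\begin{equation}\label{apriori}
E(p)\le C\ln p,\qquad p\,h(\tilde\lambda_p)\le C\ln p.
\end{equation}

{\it Step 2: a reference measure.} The measure $\mu:=\e^{q\ell(w,\lambda_0)}dw$ on $W$ is finite and has bounded density. For fixed $t$, the volume of
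\[
A_{t,R}:=\{w\in W:q\ell(w,\lambda_0)\ge-t,\ |w|>R\}
\]
tends to $0$ as $R\to\infty$. By semialgebraicity, $\wvol A_{t,R}\le1/t$ for large $t$ and $R\ge t^k$. Taking $t=R^{1/k}$ and using Lemma \ref{lem-weak},
\[
\mu\{R<|w|\le2R\}\le C\big((\ln R)^NR^{-1/k}+R^{-1}+R^N\e^{-R^{1/k}}\big).
\]
Summing over dyadic shells gives $\mu\{|w|>R\}\le CR^{-\kappa}$. Apply Lemma \ref{lem-weak} once more. For every semialgebraic $A\subseteq W$ and every $R\ge2$,
\begin{equation}\label{mu}
\mu(A)\le C\big((\ln R)^N\wvol A+R^{-\kappa}\big).
\end{equation}

{\it Step 3: reduction to Lemma \ref{lem-log}.} Define $P$ by $p=P\ln P$, and put $L:=\ln P=\ln p+O(\ln\ln p)$. Then $\e^{p\ell}=P^{P\ell}$. By \eqref{apriori} there is a positive integer $K$ with
\[
h(\tilde\lambda_p)\le K/P,\qquad E(p)\le E(p+q)\le(K-1)L.
\]
Apply Lemma \ref{lem-log} with $\Lambda_P:=\{h\le K/P\}$ and
\[
A(P,\lambda,s):=\min\big\{P^{3K},\ P^{-3K}+\wvol\{w\in W:P\ell(w,\lambda)\ge s\}\big\}.
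\]
Note that $P^{\Psi(P)}=\inf_\lambda\sup_sP^sA$. Markov's inequality at $\tilde\lambda_p\in\Lambda_P$ and \eqref{near} give
\begin{equation}\label{one}
P^{\Psi(P)}\le P^{-2K}+\e^{p\phi_p(\tilde\lambda_p)}\le C\e^{-E(p)}.
\end{equation}

Conversely let $\lambda\in\Lambda_P$, so that $P\ell(\cdot,\lambda)\le K$. Take for $R$ a large fixed power of $P$ in \eqref{mu}. Since $\mu$ is finite, this gives $\mu\{P\ell\ge s\}\le CL^NA(P,\lambda,s)$. By the identity in \eqref{mix},
\begin{align*}
\e^{-E(p+q)}\le\int P^{P\ell(w,\lambda)}d\mu(w)&\le P^{-K}\mu(W)+\int_{-K}^KLP^s\,\mu\{P\ell\ge s\}\,ds\\
&\le CP^{-K}+CL^{N+1}\sup_{|s|\le K}P^sA(P,\lambda,s).
\end{align*}
Since $P^{-K}\le\e^{-E(p+q)}/P$, the first term is absorbed by the left side. Taking the infimum over $\lambda$,
\begin{equation}\label{two}
\e^{-E(p+q)}\le CL^{N+1}P^{\Psi(P)}.
\end{equation}

Put $\nu:=-\Psi_\infty$. Lemma \ref{lem-log} gives $-L\Psi(P)=\nu\ln p+O(\ln\ln p)$. So \eqref{one} and \eqref{two} give $E(p)=\nu\ln p+O(\ln\ln p)$. As $E$ is nondecreasing, $\nu\ge0$.
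\end{proof}

\begin{ex}[A bilinear problem with concave value function]\label{ex-nonconvex}
Let $\X=[0,1]^3$, $f(x)=x_1(1-x_2-x_3)$ and $\omega(x)=x_1$. Then $g(y)=\min(y,1)$ on $\R_+$, which is concave. Fix $0<y<1$ and put $u:=p(1-\lambda)$. We have
\[
\e^{p(\phi_p(\lambda)-y)}=\frac{\e^{-uy}}{p-u}\int_0^1\e^{ut}\Big(\frac{1-\e^{-pt}}{pt}\Big)^2dt.
\]
For $2\le u\le3\ln p$, split the integral at $t=1/u$. The first part is $\asymp1/p$, and the second is $\asymp\e^u/(up^2)$. So the whole expression is
\[
\asymp p^{-2}\,\e^{-uy}\big(1+\e^u/(up)\big).
\]
Up to a constant factor, this is smallest at $u=\ln p+\ln\ln p$. It is much larger at both ends of the range, so by convexity the global minimum lies inside the range. Therefore
\[
g_p(y)=g(y)-(2+y)\frac{\ln p}p-y\,\frac{\ln\ln p}p+O\Big(\frac1p\Big).
\]
Thus the remainder in Theorem \ref{th-nonconvex} is optimal, and $\nu$ can be irrational. The example also shows that convexity of $\PP$ in Theorem \ref{th-expansion} cannot be weakened to concavity of $g$.
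\end{ex}

\end{document}
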